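# The exact upper and lower envelopes of kernel regression estimators at a fixed point, uniformly in bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_n$ be the largest normalized deviation of a kernel regression estimator from its mean at a fixed point, over the bandwidths $a_n\le h\le b_0$ and over a VC type class of functions. Dony and Einmahl proved that $M_n=O(\sqrt{\log\log n})$ almost surely. Among the non-decreasing sequences $\psi_n$ of at least this order, we characterize those for which $M_n>\psi_n$ infinitely often, and those for which $M_n\le\psi_n$ infinitely often. We assume a locally bounded design density, a bounded compactly supported VC type kernel, and monotonicity of $a_n$ and $na_n^d$. The first test holds under a bounded conditional moment of order $p>2$ if $na_n^d\ge(\log n)^{2/(p-2)}$, and under a conditional exponential moment if $na_n^d$ exceeds a large multiple of $\log\log n$. The second needs only the moment of order $p>2$, and no lower bound on the bandwidth. For one function and a smooth kernel, under further regularity conditions, both tests become explicit.

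**Keywords.** Kernel estimators, nonparametric regression, uniform in bandwidth, Lévy classes, empirical processes, Ornstein–Uhlenbeck process.

## 1 Introduction and statement of the main results

Consider independent copies $Z_i=(X_i,Y_i)$ of a random vector $(X,Y)\in\mathbb R^d\times\mathbb R$ with law $P$. Fix $t\in\mathbb R^d$ and $0<b_0<1$, and suppose that $X$ has a density $f_X$ which is bounded on $J:=t+[-b_0/2,b_0/2]^d$. For $\varphi$ in a class $\mathcal F$ of measurable functions, the kernel estimator of $f_X(t)\mathbb E[\varphi(Y)|X=t]$ is
$$\varphi_{n,h}(t):=\frac1{nh^d}\sum_{i=1}^n\varphi(Y_i)K\Big(\frac{t-X_i}h\Big).$$
We study
$$M_n:=\sup_{a_n\le h\le b_0,\ h>0}\ \sup_{\varphi\in\mathcal F}\sqrt{nh^d}\,\big|\varphi_{n,h}(t)-\mathbb E\varphi_{n,h}(t)\big|,\tag{1}$$
which controls the stochastic error for every data-driven bandwidth in $[a_n,b_0]$. Write $\ell_2(n)=\log\log n$ and $\ell_{i+1}=\log\ell_i$.

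Laws of the iterated logarithm along one bandwidth sequence were obtained by Einmahl and Mason (1997), and bounds uniform in $h$ and over compact sets of points by Einmahl and Mason (2005). At a fixed point, Theorems 1 and 2 of the note Dony (n.d.), developed in Dony and Einmahl (2009), give
$$\limsup_{n\to\infty}M_n/\sqrt{\ell_2(n)}<\infty\quad\text{a.s.}\tag{2}$$
in two situations. With $F$ an envelope of $\mathcal F$, these are

(F.e) $\ \sup_{x\in J}\mathbb E[e^{\theta F(Y)}|X=x]<\infty$ for some $\theta>0$,

(H.e) $\ na_n^d\ge c_0\ell_2(n)$ for some $c_0>0$,

and

(F.p) $\ \sup_{x\in J}\mathbb E[F^p(Y)|X=x]<\infty$ for some $p>2$,

(H.p) $\ na_n^d\ge(\log n)^{2/(p-2)}$.

More is known in special cases. First order constants appear in Csáki (1977) for the standardized empirical distribution function, and in the uniform in bandwidth bound of Varron (2012) for the local uniform empirical process. Armstrong and Kolesár (2018) found a Gumbel limit for the studentized supremum over bandwidths, for one bounded response and $d=1$.

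Our purpose is to determine exactly which boundaries $M_n$ crosses infinitely often, from below and from above. Call a class with envelope $E$ of *VC type* if, for some $A,\nu$, all $0<\varepsilon\le1$ and all probability measures $Q$ with $0<QE^2<\infty$, it is covered by $A\varepsilon^{-\nu}$ balls of $L_2(Q)$ of radius $\varepsilon(QE^2)^{1/2}$. The following conditions are in force throughout.

(F.i) $\mathcal F$ is pointwise measurable.

(F.ii) $\mathcal F$ is of VC type, with a finite measurable envelope $F$.

(K.i) $K$ is bounded and measurable, and vanishes outside $[-1/2,1/2]^d$.

(K.ii) For each compact interval $I\subset(0,\infty)$, the class $\{K(\lambda\,\cdot):\lambda\in I\}$ is pointwise measurable and of VC type for a constant envelope.

(H.i) $0\le a_n\le b_0$, and eventually $a_n$ is non-increasing and $na_n^d$ is non-decreasing.

Condition (K.ii) holds for Hölder continuous kernels and for the indicator of the cube. Dony's note does not spell out this condition, the conditioning in (F.e), or the requirement that $J$ contain the largest window. We use all three.

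Put $g_{\varphi,h}(x,y):=h^{-d/2}\varphi(y)K((t-x)/h)$. Let $G$ be the $P$-Brownian bridge, that is, the centered Gaussian process with the covariances of the variables $g(X,Y)$. With $a_n^*:=a_n\vee b_0n^{-1/d}$, define
$$\Gamma_n:=\sup_{a_n^*\le h\le b_0}\ \sup_{\varphi\in\mathcal F}|G(g_{\varphi,h})|.$$
Let $\Psi$ be the set of positive non-decreasing sequences with $\liminf\psi_n/\sqrt{\ell_2(n)}>0$.

**Theorem 1.** *Assume either (F.p) and (H.p), or (F.e) and (H.e) with $c_0$ larger than a constant depending only on $P,\mathcal F,F,K,t,b_0$. Then for every $\psi\in\Psi$, the probability $\mathbb P(M_n>\psi_n\text{ i.o.})$ is $0$ or $1$ according as*
$$\sum_n\frac{\ell_2(n)}n\,\mathbb P(\Gamma_n>\psi_n)\tag{3}$$
*converges or diverges.*

The series converges for $\psi_n=C\sqrt{\ell_2(n)}$ with $C$ large, which gives (2). For one function and $a_n\equiv b_0$ it is the classical Kolmogorov–Erdős–Feller series; see Feller (1946).

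The restriction on $c_0$ cannot be dropped. Take $X$ uniform on $[0,1]$, $t=0$, $\mathcal F=\{1\}$, the indicator kernel and $a_n=c_0\ell_2(n)/n$. By Kiefer (1972), the left side of (2) is at least $(\beta-1)\sqrt{c_0}/2$, where $\beta>1$ solves $\beta(\log\beta-1)+1=2/c_0$. This tends to infinity as $c_0\to0$, whereas the constant $C$ above does not depend on $c_0$.

The second result is a test in the sense of Chung (1948). It has a different weight, and it allows $a_n\equiv0$.

**Theorem 2.** *Assume (F.p). Then for every $\psi\in\Psi$, the probability $\mathbb P(M_n\le\psi_n\text{ i.o.})$ is $0$ or $1$ according as*
$$\sum_n\frac{\ell_2(n)^3}n\,\mathbb P(\Gamma_n\le\psi_n)\tag{4}$$
*converges or diverges.*

Neither theorem requires continuity of $f_X$ or of the conditional law of $Y$. The weights $\ell_2(n)$ and $\ell_2(n)^3$ are the same for all $d$, $K$ and $\mathcal F$.

The weights come from hitting probabilities of an Ornstein–Uhlenbeck process in the time $\log n$. Two-sided estimates of this kind were obtained for small balls in Wiener space by Khoshnevisan, Levin and Méndez-Hernández (2008). Here they are derived from Gaussian inequalities and from the near independence of distant bandwidths. The smallest bandwidths need separate arguments. Section 2 evaluates the tests, and Section 3 contains the proofs.

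## 2 Application to explicit envelopes

Let $\sigma^2(h):=\sup_{\varphi\in\mathcal F}\operatorname{Var}g_{\varphi,h}(X,Y)$ and $\bar\sigma:=\sup_{0<h\le b_0}\sigma(h)$. We begin with the first order.

**Corollary 1.** *Assume (F.p), that $\sigma(h)\to\sigma>0$ as $h\to0$, and that $a_n=O(n^{-\delta})$ for some $\delta>0$. Then $\liminf M_n/\sqrt{\ell_2(n)}=\sqrt2\,\sigma$ a.s. If the hypotheses of Theorem 1 also hold, then $\limsup M_n/\sqrt{\ell_2(n)}=\max(2\sigma,\sqrt2\,\bar\sigma)$ a.s.*

Next let $\mathcal F=\{\varphi\}$, and let $K\in C^4(\mathbb R^d)$ be non-zero. Suppose that $v(x):=f_X(x)\mathbb E[\varphi^2(Y)|X=x]$ satisfies $v(t)>0$ and $|v(x)-v(t)|\le C|x-t|^\alpha$ on $J$, for some $\alpha>0$. Set
$$\sigma^2:=v(t)\int K^2,\qquad\omega^2:=\frac{\int(\frac d2K(x)+x\cdot\nabla K(x))^2dx}{\int K^2},\qquad\mu_n(u):=\frac{\omega\log n}{\pi d}\,e^{-u^2/2\sigma^2}.$$

**Corollary 2.** *In this setting assume (F.p) and $na_n^d=O((\log n)^A)$ for some $A$. Let $\psi\in\Psi$.*

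*(i) $\mathbb P(M_n\le\psi_n\text{ i.o.})$ is $0$ or $1$ according as $\sum n^{-1}\ell_2(n)^3e^{-\mu_n(\psi_n)}$ converges or diverges. In particular, almost surely,*
$$\liminf_{n\to\infty}\Big(\frac{M_n^2}{\sigma^2}-2\ell_2(n)+2\ell_3(n)\Big)=2\log\frac\omega{\pi d},\qquad\limsup_{n\to\infty}\frac{\mu_n(M_n)-\ell_2(n)}{\ell_3(n)}=4.\tag{5}$$

*(ii) Assume also the hypotheses of Theorem 1 and $\bar\sigma^2<2\sigma^2$, which holds for small $b_0$. Then $\mathbb P(M_n>\psi_n\text{ i.o.})$ is $0$ or $1$ according as $\sum n^{-1}\ell_2(n)\mu_n(\psi_n)$ converges or diverges. In particular,*
$$\limsup_{n\to\infty}\frac{M_n^2/\sigma^2-4\ell_2(n)-4\ell_3(n)}{\ell_4(n)}=2\quad\text{a.s.}\tag{6}$$

The stationarity in $\log h$ behind Corollary 2, and the constant $\omega$ for $d=1$, already appear in Armstrong and Kolesár (2018).

## 3 Proofs

### 3.1 Notation and tools

The *scale* of $h$ is $s(h):=d\log_2(b_0/h)$. For an interval $I$, let $\|\cdot\|_I$ be the supremum norm over the functions $g_{\varphi,h}$ with $s(h)\in I$. By pointwise measurability, suprema may be taken over countable classes.

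Let $B_s$ be the closed cube with center $t$ and side $b_02^{-s/d}$ for $s\ge0$, and let $B_s=\mathbb R^d$ for $s<0$. The functions with scale in $[j,j+1]$ form a VC type class, with constants independent of $j$ and envelope $E_j=C2^{j/2}F(y)1_{B_j}(x)$. Since (F.e) implies (F.p), we always have
$$\mathbb P(X\in B_j)\le C2^{-j},\quad PE_j\le C2^{-j/2},\quad PE_j^2\le C,\quad PE_j^p\le C2^{j(p-2)/2}.\tag{7}$$

Let $W_1,W_2,\dots$ be independent isonormal processes on $L_2(P)$, and put
$$S_n(g):=\sum_{i\le n}(g(Z_i)-Pg),\qquad U_n(g):=\frac1{\sqrt n}\sum_{i\le n}W_i(g-Pg),\qquad N_n(l):=\frac{\|S_n\|_{[0,l]}}{\sqrt n}.$$
Each $U_n$ has the law of $G$. Define
$$Q_I(u):=\mathbb P(\|G\|_I>u),\qquad q(l,u):=Q_{[0,l]}(u),\qquad H(l,u):=1-q(l,u),$$
$$\Lambda(l,u):=\sum_{0\le j\le l}Q_{[j,j+1]\cap[0,l]}(u).$$

We work on the blocks $T_k:=\{2^k,\dots,2^{k+1}-1\}$, and write
$$L:=\log k,\qquad r=r_k:=\lceil L^2\rceil.$$
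Thus $2^{-cr}$ is eventually smaller than any power of $k$. All estimates are for large $k$. They are uniform in $0\le l\le2k$ and $c_1\sqrt L\le u\le c_2\sqrt L$, where $0<c_1<c_2$ are arbitrary and fixed; so they remain available on a wider range of this form. The constants $c,C,\gamma$ depend only on $c_1,c_2$ and $P,\mathcal F,F,K,t,b_0$. We use the following known results.

**Moment bounds.** For a VC type class with envelope $E$, we have $\mathbb E\max_{i\le n}\|S_i\|^2\le CnPE^2$. If $PE^2\le C$ and $E\le\tau$ with $\tau\ge1$, then $\mathbb E\max_{i\le n}\|S_i\|^a\le C(n^{a/2}+\tau^a)$ for $a=4,6$. If moreover $\sup_gPg^2\le\varepsilon^2\le1/4$, then
$$\mathbb E\max_{i\le n}\|S_i\|\le C\big(\varepsilon\sqrt{n\log(1/\varepsilon)}+\tau\log(1/\varepsilon)\big).$$
These are Theorems 2.14.1 and 2.14.5 of van der Vaart and Wellner (1996) and Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), combined with the maximal inequalities of Doob and Lévy. By Dudley's entropy bound they hold for the Gaussian sums too, without the terms in $\tau$.

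**Gaussian concentration.** A centered Gaussian supremum with maximal variance $\sigma^2$ exceeds its mean by $x$ with probability at most $e^{-x^2/2\sigma^2}$. Hence there is $\gamma\in(0,1/4)$ with
$$Q_I(x)\le k^{-4\gamma}\qquad\text{for }|I|\le1,\ x\ge c_1\sqrt L/4.\tag{8}$$

**Gaussian correlation** (Royen, 2014). Symmetric convex sets are positively correlated under a centered Gaussian measure. With (8), this gives
$$H(l^*,u)\le H(l,u)\le2H(l^*,u)\qquad\text{for }l\le l^*\le l+k^{2\gamma}.\tag{9}$$

**Noise stability** (Borell, 1985). Among sets of given Gaussian measure, half-spaces maximize the probability of containing both of two $\rho$-correlated standard Gaussian vectors, for $\rho\ge0$.

To apply this, let $\bar\Phi$ be the normal tail function, suppose $Q_I(u)=\bar\Phi(z)$ with $z\ge0$, and let $\rho=\sqrt{m/n}\le1$. Approximating by finite classes, we see that $\|U_m\|_I$ and $\|U_n\|_I$ both exceed $u$ with probability at most $\mathbb P(\xi>z,\ \rho\xi+\sqrt{1-\rho^2}\xi'>z)$, where $\xi,\xi'$ are independent standard normal. This is at most $\bar\Phi(z\sqrt{2/(1+\rho)})$, and also at most $\bar\Phi(z)-\mathbb P(z<\xi\le z+\sqrt{1-\rho^2},\ \xi'\le-1)$. Since $\bar\Phi(z+y)\le e^{-zy}\bar\Phi(z)$ for $y\ge0$,
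$$\mathbb P(\|U_m\|_I\wedge\|U_n\|_I>u)\le Q_I(u)\min\big\{e^{-cz^2(1-\rho)},\ 1-c\min(1,z\sqrt{1-\rho})\big\}.\tag{10}$$

### 3.2 Reduction to one Gaussian block

The first lemma uses a form of the maximal correlation bound for partial sums; compare Dembo, Kagan and Shepp (2001).

**Lemma 1.** *If $A_k\in\sigma(S_n:n\in T_k)$ and $\sum\mathbb P(A_k)=\infty$, then $\mathbb P(A_k\text{ i.o.})=1$.*

*Proof.* Let $i<k$, and split $Z_1,\dots,Z_{2^k}$ into $2^{k-i-1}$ consecutive groups of equal size. The conditional expectations of $1_{A_k}-\mathbb P(A_k)$ given the separate groups are projections on orthogonal subspaces. They have equal norms, since $A_k$ is symmetric in these variables. By Bessel's inequality, each has squared norm at most $2^{i+1-k}\mathbb P(A_k)$. As $A_i$ depends on the first group only,
$$|\operatorname{Cov}(1_{A_i},1_{A_k})|\le2^{(i+1-k)/2}\sqrt{\mathbb P(A_i)\mathbb P(A_k)}.$$
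So $\operatorname{Var}\sum_{k\le n}1_{A_k}\le C\sum_{k\le n}\mathbb P(A_k)$, and Chebyshev's inequality finishes the proof. ∎

**Lemma 2.** *If $l\le k-r$, the vectors $(N_n(l))_{n\in T_k}$ and $(\|U_n\|_{[0,l]})_{n\in T_k}$ can be coupled so that, with probability at least $1-k^{-2}$, all corresponding coordinates differ by at most $1/k$.*

*Proof.* Let $\varepsilon=k^{-20}$ and $\tau=2^{k/2-r/4}$. For each $j\le l$ and each $g$ with scale in $[j,j+1]$, make three replacements in $2^{-k/2}S_n(g)$.

First replace $g$ by $g1\{E_j\le\tau\}$. By (7), $PE_j^21\{E_j>\tau\}\le C2^{-r(p-2)/4}$, and this bounds the second moment of the maximal error up to a constant. Next replace the truncated function by a nearest point of an $\varepsilon$-net in $L_2(P)$, of size at most $k^C$. The maximal error has mean at most $C(\varepsilon\sqrt L+2^{-r/4}L)$. Finally, round $n$ down to a grid of at most $2/\varepsilon$ points with gaps at most $\varepsilon2^k$. The maximal error has fourth moment at most $C\varepsilon^{-1}(\varepsilon^2+2^{-r})$.

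Summed over $j$, these errors have mean at most $Ck^{-4}$, so they exceed $1/(3k)$ with probability at most $Ck^{-3}$. The same holds for the Gaussian sums.

What remains is a sum of independent centered vectors $\xi_i$ of dimension $D\le k^C$, with $\beta:=\sum\mathbb E|\xi_i|^3\le CD^{3/2}2^{-r/4}$. Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10) gives a Gaussian vector with the same covariance within distance $3\delta$, except with probability $Cb(1+|\log b|/D)$, where $b=\beta D\delta^{-3}$. Take $\delta=1/(9k)$ and glue the couplings. ∎

### 3.3 The distribution of the Gaussian supremum

The next proof uses the geometric argument of Nazarov (2003).

**Lemma 3.** *For an interval $I\subset[0,2k]$ and $0\le\delta\le u/2$,*
$$Q_I(u-\delta)\le e^{C\delta\sqrt L}Q_I(u)+k^{-10}.$$

*Proof.* Choose a small constant $\sigma_0>0$. By concentration on each unit interval of scales, the variables $|G(g)|$ for which $G(g)$ has standard deviation below $\sigma_0$ all stay below $u/2$, except with probability $k^{-10}$.

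Represent finitely many of the remaining variables $\pm G(g)$ as $\langle v_i,\xi\rangle$, where $\xi$ is standard Gaussian and the $v_i$ are distinct, with $|v_i|\ge\sigma_0$. For $x>0$, let $\pi_i$ be the Gaussian measure in $v_i^\perp$ of the projection of the $i$-th face of the polyhedron $\{\max_i\langle v_i,\cdot\rangle\le x\}$. The maximum has density $\sum_i|v_i|^{-1}\phi(x/|v_i|)\pi_i$ at $x$, where $\phi$ is the normal density.

The outward orthogonal prisms over the relative interiors of the facets are disjoint and lie outside the polyhedron. Their measures are $\bar\Phi(x/|v_i|)\pi_i$. Since $\phi(y)\le(1+y)\bar\Phi(y)$, the hazard rate of the maximum is at most $(1+x/\sigma_0)/\sigma_0$. Integrate over $[u-\delta,u]$ and let the finite family increase. ∎

**Lemma 4.** *If the intervals $I_i\subset[0,2k]$ are at mutual distance at least $r$, then for all $m,n$,*
$$\mathbb P\big(\|U_m\|_{I_i}\vee\|U_n\|_{I_i}\le u\ \text{for all }i\big)\le\exp\Big(-\sum_i\mathbb P\big(\|U_m\|_{I_i}\vee\|U_n\|_{I_i}>u+\tfrac1k\big)\Big)+k^{-10}.$$

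*Proof.* The sets $D_i=B_{\inf I_i-r/2}\setminus B_{\sup I_i+r/2}$ are disjoint. For $g$ with scale in $I_i$, replace $g-Pg$ by $(g-Pg)1_{D_i}(x)$ in the definition of $U_m$ and $U_n$. The resulting pairs of processes are independent for different $i$. The discarded function is
$$g1_{B_{\sup I_i+r/2}}-(Pg)1_{D_i^c}.$$
On each unit interval of scales, the first term has an envelope with second moment at most $C2^{-r/2}$. So does the second: either $\inf I_i\ge r/2$ and $|Pg|^2\le C2^{-r/2}$, or $\mathbb P(X\in D_i^c)\le C2^{-r/2}$.

Hence all errors are at most $1/(2k)$, except with probability $k^{-12}$. Pass to the independent processes, factorize, and pass back in each of the at most $k$ factors. Then use $1-x\le e^{-x}$. ∎

Apply Lemma 4 with $m=n$ to the pieces $[j,j+1]\cap[0,l]$, with $j$ in the residue class modulo $r+1$ that contributes most to $\Lambda(l,u+1/k)$. With Lemma 3 this gives the upper bound in
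$$e^{-2\Lambda(l,u)}\le H(l,u)\le e^{-\Lambda(l,u)/(3r)}+k^{-7}.\tag{11}$$
The lower bound follows from Gaussian correlation. For Theorem 2 we need to know $H$ up to a constant factor.

**Lemma 5.** *Let $\eta=L^{-3/2}$ and suppose that $H(l,u)\ge k^{-3}$. Then $H(l,u-\eta)\ge cH(l,u)$. Moreover, for $\rho=\sqrt{m/n}\le1$ and $\vartheta=\min(1,\sqrt{(1-\rho)L})$,*
$$\mathbb P\big(\|U_m\|_{[0,l]}\vee\|U_n\|_{[0,l]}\le u\big)\le CH(l,u)^{1+c\vartheta}.$$

*Proof.* By (11) and Lemma 3, $\Lambda(l,u-\eta)\le CL^3$. Collect the unit pieces of $[0,l]$ into consecutive groups of $r$, and classify the groups by their index modulo $w=\lceil L^3\rceil$. One class contributes at most $C$ to $\Lambda(l,u-\eta)$. Remove it.

The remaining pieces form intervals $I_i$ of length at most $rw$, at mutual distance at least $r$. By (8), $Q_{I_i}(u-\eta)\le k^{-3\gamma}$. Put
$$\lambda:=\sum_iQ_{I_i}(u+1/k).$$
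Lemma 4 gives $H(l,u)\le2e^{-\lambda}$, and so $\lambda\le4L$. By Lemma 3,
$$\sum_iQ_{I_i}(u-\eta)\le e^{C/L}\lambda+k^{-8}\le\lambda+C.$$
Apply Gaussian correlation to the $I_i$ and the removed pieces. The latter contribute a factor at least $c$, whence $H(l,u-\eta)\ge c\exp(-(1+k^{-3\gamma})(\lambda+C))$. Therefore
$$ce^{-\lambda}\le H(l,u-\eta)\le H(l,u)\le2e^{-\lambda}.\tag{12}$$

For the second claim, use (10) on each $I_i$ at level $u+1/k$, where $z\ge c\sqrt L$. By inclusion–exclusion, the sum in Lemma 4 is at least $(1+c\vartheta)\lambda$, and we may take $c\le1$. Now use (12). The error $k^{-10}$ is absorbed because $H(l,u)^2\ge k^{-6}$. ∎

Lemmas 3 and 5 show that, with no condition on $q$ or $H$,
$$q(l,u-L^{-1/2})\le Cq(l,u)+k^{-10},\qquad H(l,u+L^{-3/2})\le CH(l,u)+k^{-3}.\tag{13}$$
The weights in (3) and (4) are the inverse squares of these two shifts, as we show next.

### 3.4 Crossing probabilities

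**Proposition 1.** *Let $l\le k-r$, $q=q(l,u)$ and $H=H(l,u)$. Then*
$$cLq-Ck^{-2}\le\mathbb P\Big(\max_{n\in T_k}N_n(l)>u\Big)\le CLq+Ck^{-2},$$
$$cL^3H-Ck^{-2}\le\mathbb P\Big(\min_{n\in T_k}N_n(l)\le u\Big)\le CL^3H+Ck^{-2},$$
*where the first lower bound requires $q\le2k^{-\gamma}$ and the second requires $H\le2k^{-\gamma}$. For a single $n\in T_k$, all four bounds hold without the factors $L,L^3$ and without these requirements.*

*Proof.* Lemma 2 and (13) give the last assertion, and reduce the others to the same bounds for $\|U_n\|_{[0,l]}$.

*Upper bounds.* Let $\xi_y$ be a stationary standard Ornstein–Uhlenbeck process in $\mathbb R^D$ with correlation $e^{-|y|/2}$. For bounded Lipschitz $f$ one has the standard capacity estimate
$$\mathbb E\sup_{0\le y\le1}f(\xi_y)^2\le C\,\mathbb E\big(f(\xi_0)^2+|\nabla f(\xi_0)|^2\big),\tag{14}$$
with $C$ independent of $D$. We recall the forward–backward martingale proof, which goes back to Lyons and Zheng (1988).

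Put $f_i=f(\xi_{i/b})$ and $\Delta_i=\mathbb E[f_{i+1}-f_i|\xi_{i/b}]$. The variables $f_{i+1}-f_i-\Delta_i$ are forward martingale differences. By reversibility, $f_i-f_{i+1}-\Delta_{i+1}$ are backward ones. Their sums over $0\le i<j$ differ by $2(f_j-f_0)+\Delta_j-\Delta_0$. Doob's inequality and $\max\Delta_j^2\le\sum\Delta_j^2$ give
$$\mathbb E\max_{j\le b}f_j^2\le C\big(\mathbb Ef_0^2+b\,\mathbb E(f_1-f_0)^2\big).$$
The Hermite expansion gives $b\,\mathbb E(f_1-f_0)^2\le\mathbb E|\nabla f(\xi_0)|^2$. Letting $b\to\infty$ proves (14).

On a finite subclass, $(U_n(g))$ has the law of $(\langle v_g,\xi_{\log n}\rangle)$, with $|v_g|\le C$. Apply (14) to $f=\chi(\max_g|\langle v_g,\cdot\rangle|)$. For the maximum, let $\chi$ rise linearly from $0$ to $1$ on $[u-L^{-1/2},u]$. For the minimum, let it fall linearly from $1$ to $0$ on $[u,u+L^{-3/2}]$. In both cases $\chi$ is constant on either side. Increasing the subclass, we obtain the bounds $CLq(l,u-L^{-1/2})$ and $CL^3H(l,u+L^{-3/2})$. Now use (13).

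*Lower bounds.* Take the times $n_i=2^k+i\lfloor2^k/b\rfloor$, $0\le i<b$. Their correlations satisfy $1-\rho_{ij}\ge c|i-j|/b$.

For the maximum choose $b=\lfloor L\rfloor$. Since $q\le2k^{-\gamma}$, we have $z^2\ge cL$ in (10). So the norm exceeds $u$ at both $n_i$ and $n_j$ with probability at most $qe^{-c|i-j|}$.

For the minimum choose $b=\lfloor L^3\rfloor$. The bound is trivial if $H<k^{-3}$. Otherwise Lemma 5 and $H\le2k^{-\gamma}$ show that the norm is at most $u$ at both times with probability at most
$$CH\exp\big(-c\min(L,\sqrt{|i-j|})\big).$$

In either case, the sum over $j$ is at most a constant times the one-time probability. So the number $V$ of successful times satisfies $\mathbb EV^2\le C\mathbb EV$, and $\mathbb P(V>0)\ge c\,\mathbb EV$ by the Cauchy–Schwarz inequality. ∎

### 3.5 The smallest bandwidths

Put $l_k:=s(a^*_{2^k})$ and $l_k':=\min(l_k,k-r_k)$. Then $l_k\le k$, and by (H.i) both sequences eventually have increments in $[0,1]$.

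**Lemma 6.** *Let $\varepsilon>0$. Assume (F.p) and (H.p), or (F.e) and (H.e) with $c_0$ large enough in terms of $\varepsilon,c_1,c_2$ and the model. Put*
$$e_k(u):=\sum_{k-r\le j\le l_{k+1}}Q_{[j,j+1]\cap[0,l_{k+1}]}(u).$$
*Then, for a summable sequence $\varepsilon_k$,*
$$\mathbb P\Big(\max_{n\in T_k}\|S_n\|_{[k-r,\,l_{k+1}]}/\sqrt n>u\Big)\le k^\varepsilon e_k(u)+\varepsilon_k.$$

*Proof.* Fix a small $\delta>0$. For $j$ in the sum, let $I=[j,j+1]\cap[0,l_{k+1}]$ and $m=2^{k-j}$. Note that $m\ge na_n^d/2$ for $n=2^{k+1}$. We truncate where $F$ exceeds $\kappa=\delta\sqrt{m/L}$. This changes $\|S_n\|_I/\sqrt n$ by at most $C(R_j+\mathbb ER_j)$, where
$$R_j:=m^{-1/2}\sum_{i<2^{k+1}}F(Y_i)1\{F(Y_i)>\kappa,\ X_i\in B_j\}.$$
We have $\mathbb ER_j\le C\delta^{1-p}(L/m)^{(p-2)/2}\sqrt L$, which is at most $\delta\sqrt L$ when $m/L$ is large.

If $R_j>\delta\sqrt L$, then either two terms of the sum are non-zero, or one exceeds $\delta\sqrt{mL}$. Thus
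$$\mathbb P(R_j>\delta\sqrt L)\le C_\delta\big(m^{2-p}L^p+m^{1-p/2}L^{-p/2}\big).$$
Under (H.p), the sum over $j$ is $O(k^{-2}L^p+k^{-1}L^{-p/2})$, which is summable in $k$. Under (F.e) we use instead
$$\mathbb Ee^{\theta\sqrt mR_j/2}\le\exp(Cme^{-\theta\kappa/2})\le\exp(CL/\delta^2).$$
This gives $\mathbb P(R_j>\delta\sqrt L)\le k^{-3}$ once $c_0$ is large in terms of $\delta$.

Let $S_n'$ denote the truncated sums, and $\sigma_I^2$ the largest variance of $G$ on $I$. The centered truncated functions are bounded by $\tau=C\delta2^{k/2}/\sqrt L$. By (7), their variances are at most $\sigma_I^2+C2^{-j}$. With $V=n(\sigma_I^2+C2^{-j})+2\tau\mathbb E\|S_n'\|_I$, the inequality of Bousquet (2002) reads
$$\mathbb P\big(\|S_n'\|_I>\mathbb E\|S_n'\|_I+\sqrt{2Vx}+\tau x/3\big)\le e^{-x}.$$
Here $\mathbb E\|S_n'\|_I\le C\sqrt n$. Cut $T_k$ into $O(1/\delta)$ pieces whose endpoints have ratio at most $1+\delta$, and use Ottaviani's inequality on each. For $0\le x\le3L$ we obtain
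$$\mathbb P\Big(\max_{n\in T_k}\|S_n'\|_I/\sqrt n>\sigma_I\sqrt{2x}+C\delta\sqrt L\Big)\le C\delta^{-1}e^{-x}.$$

Take $x=\min(3L,y^2/2\sigma_I^2)$ with $y=u-C'\delta\sqrt L$, where $C'$ also covers the truncation error. Since $Q_I(y)\ge\bar\Phi(y/\sigma_I)$, Lemma 3 gives
$$e^{-x}\le k^{-3}+C\sqrt L\,Q_I(y)\le2k^{-3}+C\sqrt L\,k^{C\delta}Q_I(u).$$
Choose $\delta$ small in terms of $\varepsilon$ and sum over $j$. ∎

**Lemma 7.** *Under (F.p), $\max_{n\in T_k}\|S_n\|_{[k-r,\infty)}/\sqrt{nL}\to0$ in probability.*

*Proof.* With probability at least $1-C2^{-r}$, no $X_i$ with $i<2^{k+1}$ lies in $B_{k+r}$. In that case (7) gives $\|S_n\|_{[k+r,\infty)}/\sqrt n\le C2^{-r/2}$.

For $k-r\le j<k+r$, truncate where $E_j>A2^{k/2}$. By (7), the probability that some observation is affected is at most
$$C\sum_{i\in\mathbb Z}\min\big(2^{-i},A^{-p}2^{i(p-2)/2}\big),$$
which tends to $0$ as $A\to\infty$. The centering of $S_n/\sqrt n$ changes by at most $C/A$. By the sixth moment bound, the probability that one of the $2r$ truncated normalized maxima exceeds $\varepsilon\sqrt L$ is at most $C_{A,\varepsilon}\,rL^{-3}$, which tends to $0$. ∎

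### 3.6 Proof of the theorems

By concentration there is $c_*$ such that $\mathbb P(\Gamma_n>c_*\sqrt{\ell_2(n)})\le(\log n)^{-2}$ for large $n$. It suffices to treat $\psi_n\wedge c_*\sqrt{\ell_2(n)}$.

For Theorem 1, this change does not affect the convergence of (3). The theorem for the boundary $c_*\sqrt{\ell_2(n)}$ then shows that it alters the event only by a null set. For Theorem 2, suppose the change affects infinitely many $n$. Then (4) diverges for both sequences, as the terms between $n$ and $2n$ show, and the conclusion for the smaller sequence implies that for the larger.

So we assume that $u_k:=\psi_{2^k}$ lies in $[c_1\sqrt L,c_2\sqrt L]$, with $c_2$ depending only on the model.

**Proof of Theorem 1.** Here $a_n^*=a_n$ eventually. Put $q_k=q(l_k',u_{k+1})$ and $A_k=\{M_n>\psi_n\text{ for some }n\in T_k\}$.

*Suppose that $\sum Lq_k=\infty$.* Then (3) diverges. If $q_k\le k^{-\gamma}$ eventually, Proposition 1 gives $\mathbb P(A_k)\ge cLq_k-Ck^{-2}$.

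Otherwise $q_k>k^{-\gamma}$ for infinitely many $k$. For such $k$ and $k-k^{2\gamma}\le i\le k$, monotonicity of $\psi$ and (8) give $q_i\ge q_k-Ck^{-2\gamma}\ge k^{-\gamma}/2$. Hence $\sum q_i=\infty$, and we use the single time bound $\mathbb P(A_i)\ge cq_i-Ci^{-2}$. In both cases Lemma 1 gives $\mathbb P(A_k\text{ i.o.})=1$.

*Suppose that $\sum Lq_k<\infty$.* We claim that
$$\sum_kLq(l_{k+1},u_k)<\infty,\qquad\sum_kk^{\gamma/2}e_k(u_k)<\infty.\tag{15}$$
The first statement makes (3) converge. Together with Proposition 1 and Lemma 6 for $\varepsilon=\gamma/2$, the two give $\sum\mathbb P(A_k)<\infty$, as required.

To prove (15), let $w_k=\lceil k^\gamma\rceil$, and call $k$ *regular* if $u_{k+2w_k}-u_k\le L^{-1/2}$. By telescoping, $[m,2m)$ contains at most $Cm^\gamma\log m$ irregular indices. So $k^{-2\gamma}$ is summable over these. By (8),
$$q(l_{k+1},u_k)\le q_{k-1}+(r+3)k^{-4\gamma},\qquad e_k(u_k)\le(r+2)k^{-4\gamma},$$
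and the irregular indices contribute finitely to both sums.

Let $k$ be regular and $k+w_k\le i<k+2w_k$. Then $l_i'\ge l_{k+1}$, and Lemma 3 gives $Q_I(u_k)\le CQ_I(u_{i+1})+k^{-10}$ for all intervals $I\subset[0,l_{k+1}]$. In particular $q(l_{k+1},u_k)\le Cq_{k+w_k}+k^{-10}$. This settles the first sum, as $k\mapsto k+w_k$ is injective. Averaging over $i$ gives
$$e_k(u_k)\le\frac C{w_k}\sum_{i=k+w_k}^{k+2w_k-1}\ \sum_{k-r\le j\le l_{k+1}}Q_{[j,j+1]\cap[0,l_i']}(u_{i+1})+k^{-9}.$$
A pair $(i,j)$ occurs for at most $r_i+2$ values of $k$, all comparable to $i$. Also $q_i\to0$, so (11) yields $\Lambda(l_i',u_{i+1})\le Cr_i(q_i+i^{-7})$. The regular part of the second sum is therefore at most
$$C+C\sum_ii^{-\gamma/2}r_i^2(q_i+i^{-7})<\infty.$$

It remains to see that $c_0$ can be chosen independently of $\psi$ and $(a_n)$. It entered only through Lemma 6, whose range of scales is eventually empty unless $a_n\to0$. If all $g_{\varphi,h}$ have variance zero, the theorem is trivial. Otherwise fix one with variance $\sigma_*^2>0$. When $a_n\to0$, the convergence of $\sum q_k$ implies that of $\sum\bar\Phi(u_k/\sigma_*)$. These terms decrease, so $k\bar\Phi(u_k/\sigma_*)\to0$, and we may take $c_1=\sigma_*$. ∎

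**Proof of Theorem 2.** Put $H_k=H(l_k,u_k)$ and $A_k=\{M_n\le\psi_n\text{ for some }n\in T_k\}$. By monotonicity and (9), the series (4) converges if and only if $\sum L^3H_k$ does. Proposition 1 and (9) give
$$\mathbb P(A_k)\le\mathbb P\Big(\min_{n\in T_k}N_n(l_k')\le u_{k+1}\Big)\le CL^3H_{k+1}+Ck^{-2},$$
which proves the convergent half.

Suppose that $\sum L^3H_k=\infty$. If $H_k\le k^{-\gamma}$ eventually, set $T=T_k$ and $\pi_k=L^3H_k$. Otherwise set $T=\{2^k\}$ and $\pi_k=H_k$. In both cases $\sum\pi_k=\infty$; in the second this is because (9) gives $H_i\ge H_k/2$ for $k\le i\le k+k^{2\gamma}$.

Let $l=\min(l_{k+1},k-r)$ and $l^\circ=\min(l,k-2r)$. By (9), both $H(l,u_k)$ and $H(l^\circ,u_k)$ lie in $[H_k/2,2H_k]$. Define
$$D_k=\Big\{\min_{n\in T}N_n(l)\le u_k\Big\},\qquad O_k=\Big\{\max_{n\in T_k}\|S_n\|_{[k-r,\infty)}/\sqrt n>u_k\Big\}.$$
Then $A_k\supset D_k\setminus O_k$. Proposition 1 gives $\mathbb P(D_k)\ge c\pi_k-Ck^{-2}$, and Lemma 7 gives $\mathbb P(O_k)\to0$. Since $D_k$ may be much rarer than $O_k$, we must decouple the two events.

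Let $(Z_i')$ be an independent copy of the sample, and let $B=B_{k-r}$. Put $\tilde Z_i=Z_i'$ if $X_i\in B$ or $X_i'\in B$, and $\tilde Z_i=Z_i$ otherwise. The conditional law of $\tilde Z_i$ is $P$, both given $X_i\notin B$ and given any value of $Z_i$ with $X_i\in B$. So $(\tilde Z_i)$ is a sample from $P$ which is independent of $O_k$. With the obvious notation,
$$S_n(g)-\tilde S_n(g)=\sum_{i\le n}\big(g(Z_i)-g(Z_i')\big)1\{X_i\in B\text{ or }X_i'\in B\}.$$
The summands are centered. On the scales $[j,j+1]$ with $j\le k-2r$, they form a VC type class whose envelope has second moment at most $C2^{j-k+r}\le C2^{-r}$. Thus $\max_{n\in T_k}|N_n(l^\circ)-\tilde N_n(l^\circ)|\le1/k$, except with probability $k^{-2}$. By Proposition 1 and (13),
$$\mathbb P(D_k\cap O_k)\le\mathbb P\Big(\min_{n\in T}\tilde N_n(l^\circ)\le u_k+\tfrac1k\Big)\mathbb P(O_k)+k^{-2}\le o(1)\pi_k+Ck^{-2}.$$
Hence $\sum\mathbb P(A_k)=\infty$, and Lemma 1 applies. ∎

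### 3.7 Proof of the corollaries

For $n\in T_k$ put $l=s(a_n^*)$, so that $\mathbb P(\Gamma_n\le u)=H(l,u)$.

**Proof of Corollary 1.** Here $ck\le l\le k+1$. Let $u=x\sqrt{\ell_2(n)}$. Bound each term of $\Lambda$ above by concentration, and below by the tail of a single Gaussian variable. This gives
$$\Lambda(l,u)=k^{\kappa+o(1)},\qquad\kappa=\max\Big(1-\frac{x^2}{2\sigma^2},\ -\frac{x^2}{2\bar\sigma^2}\Big).$$
By (11), the series (4) converges if $\kappa>0$ and diverges if $\kappa<0$. The series (3) converges if $\kappa<-1$ and diverges if $\kappa>-1$. ∎

**Proof of Corollary 2.** As in Section 3.6, we may assume $\psi_n=O(\sqrt{\ell_2(n)})$. Let $W_0$ be white noise on $\mathbb R^d$, and set
$$\zeta(s(h))=\sqrt{v(t)}\int h^{-d/2}K((t-x)/h)\,dW_0(x).$$
This process is stationary with variance $\sigma^2$, and four times differentiable in quadratic mean. Its correlation decays exponentially. So it has a spectral density, and its correlation is bounded away from $\pm1$ outside any neighborhood of $0$. The derivative of $\zeta/\sigma$ has standard deviation $\omega'=\omega(\log2)/d$.

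For a stationary Gaussian process with a spectral density and a finite eighth spectral moment, Piterbarg (1981) gives, for fixed $T$ and $x\to\infty$,
$$\mathbb P\Big(\max_{[0,T]}\zeta>x\Big)=\bar\Phi(x/\sigma)+\frac{T\omega'}{2\pi}e^{-x^2/2\sigma^2}+O\big(e^{-(1+c)x^2/2\sigma^2}\big);$$
see also Azaïs and Wschebor (2009, Chapter 4). Concentration, applied to $\zeta(s)\pm\zeta(s')$, bounds two further probabilities by such an error term. One is that both $\zeta$ and $-\zeta$ exceed $x$ on $[0,2]$. The other is that $|\zeta|$ exceeds $x$ on each of two given unit intervals at distance at least $1$.

Using $T=1,2$, we conclude that appending a unit interval to an interval $I$ of positive integer length increases $\mathbb P(\max_I|\zeta|>u)$ by $(\omega'/\pi)e^{-u^2/2\sigma^2}(1+O(|I|k^{-c}))$.

The process $W_1(g_{\varphi,h})$ has the law of the integral defining $\zeta$, with $\sqrt{v(x)}$ inside it in place of $\sqrt{v(t)}$. By the Hölder condition, (7) and the moment bounds, $G$ and $\zeta$ can be coupled so that their maximal difference on $[j,j+1]$ has second moment at most $C2^{-cj}$. Therefore, for intervals $I\subset[r,2k]$ of integer length between $1$ and $L^6$,
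$$Q_I(u)=(|I|+O(1))\frac{\omega'}\pi e^{-u^2/2\sigma^2}+O(k^{-10}).\tag{16}$$
Note also that $l\log2=\log n+O(L)$.

(i) Suppose $H(l,u)\ge k^{-3}$, and consider the intervals $I_i$ of Lemma 5. The first and last contribute $o(1)$ to $\lambda$. The others have length $r(w-1)$, lie in $[r,l]$, and cover a fraction $1-O(L^{-3})$ of $[0,l]$. By (16), $\lambda=\mu_n(u)(1+O(L^{-3}))+o(1)$. Since $\lambda\le4L$, (12) shows that $H(l,u)$ and $e^{-\mu_n(u)}$ are comparable.

If $H(l,u)<k^{-3}$, increase $u$ in steps of $L^{-3/2}$ until $H$ first reaches $k^{-3}$. At that level $H\le Ck^{-3}$ by (13). The previous case and the monotonicity of $\mu_n$ give $e^{-\mu_n(u)}\le Ck^{-3}$. So (4) and the series in (i) converge together.

For the boundary defined by $\mu_n(\psi_n)=\ell_2(n)+x\ell_3(n)$, the series diverges exactly when $x\le4$. This gives the second statement in (5), which implies the first.

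(ii) Lemma 4, applied to intervals of length $r$ separated by gaps of length $r$, and (16) give the lower bound in
$$c\min(1,\mu_n(u))-k^{-8}\le q(l,u)\le C\mu_n(u)+re^{-(u-C)^2/2\bar\sigma^2}+k^{-8}.$$
The upper bound follows from (16) and from concentration on the first $r$ unit intervals.

If the series in (ii) diverges, so does (3). The minimum with $1$ is harmless, since $\mu_n(\psi_n)>1$ implies $\mu_i(\psi_i)>1/2$ for $n/2\le i\le n$. If it converges, summing over $[\sqrt n,n]$ shows that $\psi_n^2\ge4\sigma^2\ell_2(n)$ eventually. As $\bar\sigma^2<2\sigma^2$, the middle term on the right is then $O(k^{-1-c})$, and (3) converges.

Finally, for $\psi_n^2/\sigma^2=4\ell_2(n)+4\ell_3(n)+x\ell_4(n)$ the series diverges exactly when $x\le2$. This proves (6). ∎

## References

Armstrong, T.B. and Kolesár, M. (2018) : A simple adjustment for bandwidth snooping. *Rev. Econ. Stud. 85,* 732–765.

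Azaïs, J.-M. and Wschebor, M. (2009) : *Level Sets and Extrema of Random Processes and Fields.* Wiley, Hoboken.

Borell, C. (1985) : Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete 70,* 1–13.

Bousquet, O. (2002) : A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris 334,* 495–500.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014) : Gaussian approximation of suprema of empirical processes. *Ann. Stat. 42,* 1564–1597.

Chung, K.L. (1948) : On the maximum partial sums of sequences of independent random variables. *Trans. Amer. Math. Soc. 64,* 205–233.

Csáki, E. (1977) : The law of the iterated logarithm for normalized empirical distribution function. *Z. Wahrsch. Verw. Gebiete 38,* 147–167.

Dembo, A., Kagan, A. and Shepp, L.A. (2001) : Remarks on the maximum correlation coefficient. *Bernoulli 7,* 343–350.

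Dony, J. (n.d.) : Uniform in bandwidth consistency of kernel regression estimators at a fixed point. Note, Vrije Universiteit Brussel.

Dony, J. and Einmahl, U. (2009) : Uniform in bandwidth consistency of kernel regression estimators at a fixed point. *IMS Collect. 5,* 308–325.

Einmahl, U. and Mason, D.M. (1997) : Gaussian approximation of local empirical processes indexed by functions. *Prob. Th. Rel. Fields 107,* 283–311.

Einmahl, U. and Mason, D.M. (2005) : Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Stat. 33,* 1380–1403.

Feller, W. (1946) : The law of the iterated logarithm for identically distributed random variables. *Ann. Math. 47,* 631–638.

Khoshnevisan, D., Levin, D.A. and Méndez-Hernández, P.J. (2008) : Capacities in Wiener space, quasi-sure lower functions, and Kolmogorov's ε-entropy. *Stoch. Proc. Appl. 118,* 1723–1737.

Kiefer, J. (1972) : Iterated logarithm analogues for sample quantiles when $p_n\downarrow0$. *Proc. Sixth Berkeley Symp. 1,* 227–244.

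Lyons, T.J. and Zheng, W. (1988) : A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque 157–158,* 249–271.

Nazarov, F. (2003) : On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math. 1807,* 169–187.

Piterbarg, V.I. (1981) : Comparison of distribution functions of maxima of Gaussian processes. *Theory Probab. Appl. 26,* 687–705.

Pollard, D. (2002) : *A User's Guide to Measure Theoretic Probability.* Cambridge University Press.

Royen, T. (2014) : A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat. 48,* 139–145.

van der Vaart, A.W. and Wellner, J.A. (1996) : *Weak Convergence and Empirical Processes.* Springer, New York.

Varron, D. (2012) : Some uniform in bandwidth functional results for the tail uniform empirical and quantile processes. arXiv:1201.5517.
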